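# Exact Thresholds for Deterministic Equilibria of Multi-Class Vehicle Games: A Quantitative Kolmogorov Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider games among arbitrarily many vehicles with deterministic decentralized policies and nonnegative costs. A fixed nonnegative matrix $L$ gives the weight that each vehicle class puts on conflicts with each class. Symmetric contact weights, of total at most one per vehicle, say who meets whom. For every such $L$ we determine exactly how accurate an equilibrium can be guaranteed. The threshold is the entrywise distance $\alpha_L$ from $L$ to the matrices satisfying Kolmogorov's cycle condition.

For $\epsilon>\alpha_L$ and bounded private costs, $O(N)$ unilateral improvements lead $N$ vehicles to an $\epsilon$-Nash equilibrium. For $\epsilon<\alpha_L$, finding one is PPAD-hard. This holds on a one-dimensional road, for any fixed kernel that peaks at the origin and vanishes at infinity, and in games that have far more accurate equilibria. With a specially designed kernel, no $\epsilon$-equilibrium need exist. For relative errors the threshold is a maximum cycle mean. Above the thresholds we also determine the exact worst-case price of stability. In each case a rescaled $\alpha$-potential gives the optimal guarantee.

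## 1 Introduction

When a potential certifies an equilibrium only up to an error $\alpha$, does that error belong to the game or to the method?

Hu, Wang, Zhang and Di [1] study vehicles that share a pairwise conflict cost but weight it differently. They rescale the objectives, symmetrize the weights, and minimize the resulting $\alpha$-potential. If the weights satisfy Kolmogorov's cycle condition, this produces a Nash equilibrium (NE). Otherwise an error remains. They also bound the social cost of the selected policies.

These are all upper bounds, and the cycle condition fails for generic weights as soon as there are three classes. A different algorithm might remove the remaining error. A different equilibrium might avoid the efficiency loss.

**Challenges in proving optimality.** Hardness proofs for equilibria usually rely on one-way influence, in which a player reads another without disturbing it. Here both vehicles pay for the same conflict, with prescribed weights that may be almost equal. Every influence therefore comes with a reaction of almost the same size. Near the threshold, the tolerance also absorbs almost all of the asymmetry. An exact result must use the small remainder without losing even a constant factor.

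**Our work.** We fix an arbitrary nonnegative class matrix $L$ and consider fleets of every size with at most one unit of contact per vehicle. Policies are deterministic and costs are nonnegative.

- We prove that $\alpha_L$ is the exact threshold both for computing approximate equilibria and for their guaranteed existence (Theorem 4.3). No smallness or nondegeneracy condition is placed on $L$.
- We prove the corresponding result for relative errors (Theorem 4.4). Its existence part is exact even for a single prescribed $N\times N$ interaction matrix (Corollary 4.5).
- For every positive additive tolerance at which equilibria are guaranteed, we find the exact worst-case price of stability (Theorem 4.6).
- If each vehicle has one unit of contact with *each* class, a row-sum distance replaces $\alpha_L$. It is the exact existence threshold for every $L$. It is also the computational threshold when all entries of $L$ are at least twice that distance (Theorem 4.7).

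One mechanism lies behind these results. If no rescaled potential achieves a given tolerance, some cycle of classes acts as an amplifier. Along it, a unanimous group of vehicles forces a slightly larger group to follow, whatever happens downstream. Repetition gives unbounded gain. A much smaller group can then read the result with negligible reaction, which restores one-way influence.

**Organization of the paper.** Section 2 discusses earlier work and Section 3 gives the model. Section 4 states the results and Section 5 evaluates them on examples. Section 6 contains the proofs, and Section 7 lists open questions.

## 2 Related work

### 2.1 Potentials and rescaling

Potential games [2] have been applied to driving in [3]. Approximate potentials are studied in [4] and, for dynamic games, in [5, 6, 7]. Recent work treats learning under asymmetric interactions [8] and the search for small $\alpha$ within a parametric family [9]. Rescaling asymmetric weights to symmetric ones appears in [10, 11] as well as in [1].

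For some classes of games, potential structure is necessary for the guaranteed existence of exact pure equilibria [12, 13]. Comparing a potential with the social cost is the standard way to bound the price of stability [14], including that of approximate equilibria [15].

Our upper bounds follow this tradition. They differ from those of [1] mainly in that the symmetric pair weights are chosen freely instead of by averaging. Our main contribution is the matching lower bounds.

### 2.2 Hardness of approximate equilibria

Rubinstein [16] proved PPAD-hardness of polymatrix games at some constant accuracy. Deligkas, Fearnley, Hollender and Melissourgos [17] introduced Pure-Circuit and obtained the tight constant $1/3$ for well-supported equilibria of two-action polymatrix games. We reduce from their problem, and our threshold gates follow their approach.

Hardness is also known for relative errors [18] and for multi-class Wardrop equilibria [19]. Goldberg and Katzman [20] obtain hardness for pure approximate equilibria by replacing players with populations, as we do. Sharp thresholds have recently been found for generalized circuits [21] and for network Cournot competition [22], where relay chains also appear.

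We are not aware of an earlier result that gives the exact threshold for each prescribed interaction matrix.

## 3 Methodology

### 3.1 Problem setup

We use the model of [1]. Vehicle $i\in[N]$ chooses a policy $\phi_i\in\Pi_i$ with values in a compact set $A_i$. Policies are continuous, and locally Lipschitz in the state. The state follows
$$dX_{i,t}=b_i(X_{i,t},\phi_i(t,X_{i,t}))\,dt+\sigma_i(X_{i,t},\phi_i(t,X_{i,t}))\,dB_t,\qquad X_{i,0}=\xi_i,$$
where $B$ is a Brownian motion and the coefficients are Lipschitz. The cost is
$$J_i(\phi)=C_i(\phi_i)+\sum_{j\ne i}\lambda_{ij}\mathcal K_{ij}(\phi),$$
where
$$C_i=\mathbb E\Big[\int_0^T f_i(X_{i,t},\phi_i(t,X_{i,t}))\,dt+g_i(X_{i,T})\Big],\qquad \mathcal K_{ij}=\mathbb E\int_0^T K(X_{i,t}-X_{j,t})\,dt .$$
The functions $f_i,g_i$ are continuous with at most quadratic growth, and $K$ is continuous and even.

**Assumption 1.** $f_i\ge0$, $g_i\ge 0$ and $0\le K\le 1/T$.

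Thus $\mathcal K_{ij}=\mathcal K_{ji}\in[0,1]$, and $0\le C_i\le\bar C$ for some finite $\bar C$. For absolute errors the bounds on $K$ only fix the unit of cost, because adding a constant to $K$ changes no incentive.

**Definition 3.1.** Let $L=(\ell_{ab})\in[0,\infty)^{m\times m}$. The game is an *$L$-fleet* if there are classes $c(i)\in[m]$ and contact weights $w_{ij}=w_{ji}\ge0$ such that
$$\lambda_{ij}=\ell_{c(i)c(j)}\,w_{ij},\qquad \sum_{j\ne i}w_{ij}\le1\quad\text{for all } i.$$

This includes the mean field weights $w_{ij}=1/(N-1)$, as well as strong local interactions on graphs of bounded degree.

**Definition 3.2.** Let $\kappa\ge1$ and $\epsilon\ge0$. A deviation $\phi_i'$ from $\phi$ is a *$(\kappa,\epsilon)$-improvement* if
$$J_i(\phi)>\kappa J_i(\phi_i',\phi_{-i})+\epsilon .$$
A profile that admits none is a *$(\kappa,\epsilon)$-NE*. An $\epsilon$-NE is a $(1,\epsilon)$-NE.

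### 3.2 Specialization to a highway

Fix $T$ and any kernel on $\mathbb R$ as above with $K(0)=1/T$ and $K(z)\to0$ as $|z|\to\infty$. An example is $K(z)=1/(T(1+z^2))$.

A *highway fleet* is an $L$-fleet with this kernel and the dynamics
$$dx_{i,t}=\phi_i(t,x_{i,t})\,dt,\qquad x_{i,0}=0 .$$
Each $A_i$ is an interval whose endpoints are two of three speeds $\nu,2\nu,3\nu$. The running cost $f_i$ is zero, and $g_i$ is piecewise linear.

The class $\Pi_i$ must contain the two constant policies at the endpoints of $A_i$. It is otherwise arbitrary, and our lower bounds hold for every such choice. In particular, they hold for two-element menus and for the class of all Lipschitz policies.

## 4 Main Results

### 4.1 A quantitative Kolmogorov condition

Call $M\in[0,\infty)^{m\times m}$ a *Kolmogorov matrix* if $p_aM_{ab}=p_bM_{ba}$ for some $p\in(0,\infty)^m$. This is equivalent to the cycle condition used in [1].

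A *$(\kappa,\epsilon)$-rescaling* of $L$ is a triple $(p,\mu,M)$, with $p$ and $M$ as above, such that
$$\ell_{ab}-\epsilon\le M_{ab}\le\kappa\ell_{ab}+\epsilon,\qquad 1\le\mu_a\le\kappa .$$
Its potential is
$$\Phi(\phi)=\sum_i p_{c(i)}\mu_{c(i)}C_i(\phi_i)+\sum_{i<j}p_{c(i)}M_{c(i)c(j)}w_{ij}\mathcal K_{ij}(\phi).\tag{4.1}$$

A *cycle* is a list of distinct classes $a_1,\dots,a_q$ with $q\geq2$, indexed modulo $q$. Its upstream and downstream weights are
$$u_t=\ell_{a_ta_{t-1}},\qquad d_t=\ell_{a_ta_{t+1}} .$$
The cycle is *$(\kappa,\epsilon)$-amplifying* if
$$\prod_{t=1}^q(u_t-\epsilon)_+>\prod_{t=1}^q(\kappa d_t+\epsilon).\tag{4.2}$$
This requires $q\ge3$.

**Proposition 4.1.** For $\kappa\ge1$ and $\epsilon>0$, a $(\kappa,\epsilon)$-rescaling exists if and only if no cycle is $(\kappa,\epsilon)$-amplifying. In that case one can take all entries of $M$ positive.

**Proposition 4.2.** Let $\Phi$ be the potential of a $(\kappa,\alpha)$-rescaling. In every $L$-fleet, if $\phi$ and $\phi'$ differ only for vehicle $i$, then
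$$J_i(\phi)-\kappa J_i(\phi')\le\frac{\Phi(\phi)-\Phi(\phi')}{p_{c(i)}}+\alpha .\tag{4.3}$$
Every minimizer of $\Phi$ is therefore a $(\kappa,\alpha)$-NE. For $\epsilon>\alpha$, every sequence of $(\kappa,\epsilon)$-improvements has length at most
$$N\,\frac{\max_a p_a}{\min_a p_a}\cdot\frac{\kappa\bar C+\max_{a,b}M_{ab}}{\epsilon-\alpha}.$$

### 4.2 Exact thresholds for existence and computation

Define
$$\alpha_L=\inf_{M\text{ Kolmogorov}}\ \max_{a,b}|\ell_{ab}-M_{ab}| .$$
By Proposition 4.1, this is the infimum of those $\epsilon>0$ for which no cycle is $(1,\epsilon)$-amplifying. It can be computed by bisection, with one shortest-path computation on $m$ nodes per step.

In the complexity statements, $L$, $T$, the highway kernel and all tolerances are fixed.

**Theorem 4.3 (Absolute error).** Let $L$ be any nonnegative matrix.

1. If $\epsilon>\alpha_L$, then in every $L$-fleet, making $(1,\epsilon)$-improvements in any order leads to an $\epsilon$-NE within $O_{L,\epsilon}((1+\bar C)N)$ steps.
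2. If $0<\epsilon<\alpha_L$, then for every $\eta_0>0$ it is PPAD-hard to find an $\epsilon$-NE, even among highway $L$-fleets that have an $\eta_0$-NE.
3. If $0<\epsilon<\alpha_L$, then some $L$-fleet, with finite policy classes and a suitably chosen kernel, has no $\epsilon$-NE.

Each step in part 1 is a single-vehicle control problem, and the vehicles need not know the rescaling. For finite menus with tabulated costs and bounded $\bar C$, the procedure runs in polynomial time.

In the hard instances of part 2, both $\bar C$ and the number of contacts per vehicle are bounded independently of $N$. The reduction reads only the terminal positions, to accuracy $\nu T/4$. Hence, unless PPAD is solvable in polynomial time, there is no matrix $L$ for which an efficient algorithm improves on the rescaled potential by a fixed margin.

For relative errors, define
$$\kappa_L=\max\Big\{1,\ \max_{\text{cycles with all }u_t>0}\Big(\prod_{t=1}^q\frac{u_t}{d_t}\Big)^{1/q}\Big\}\in[1,\infty].$$
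After taking logarithms this is a maximum cycle mean, which Karp's algorithm computes [23].

**Theorem 4.4 (Relative error).** Let $L$ be any nonnegative matrix and let $\kappa\in[1,\infty)$.

1. If $\kappa\ge\kappa_L$ and $\epsilon>0$, then in every $L$-fleet, making $(\kappa,\epsilon)$-improvements in any order leads to a $(\kappa,\epsilon)$-NE within $O_{L,\kappa,\epsilon}((1+\bar C)N)$ steps.
2. If $\kappa<\kappa_L$, then for all sufficiently small $\epsilon>0$, the conclusions of parts 2 and 3 of Theorem 4.3 hold for $(\kappa,\epsilon)$-NEs.

**Corollary 4.5.** Fix $N$ and a nonnegative interaction matrix $\Lambda=(\lambda_{ij})$. Every game with this matrix that satisfies Assumption 1 has a $(\kappa,\epsilon)$-NE for every $\epsilon>0$ if and only if $\kappa\ge\kappa_\Lambda$.

The number $\kappa_\Lambda$ depends only on ratios of weights. It therefore stays informative for strong local interactions, where the additive bound of [1] can grow linearly with $N$.

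**Remark 1 (Randomization).** The hardness results persist if vehicles randomize independently between their two constant policies, provided that each policy used with positive probability must meet the tolerance. We make no such claim when only the expected regret is constrained.

### 4.3 Exact social efficiency

Let $\mathrm{SC}=\sum_iJ_i$ and $\mathrm{SC}^{\rm opt}=\inf_\phi\mathrm{SC}(\phi)$. The *distortion* of a rescaling is the ratio of the largest to the smallest of the numbers
$$p_a\mu_a\quad(a\in[m]),\qquad \frac{p_aM_{ab}}{\ell_{ab}+\ell_{ba}}\quad(\ell_{ab}+\ell_{ba}>0).\tag{4.4}$$
Let $D_L(\kappa,\epsilon)$ be the infimum of the distortion over all $(\kappa,\epsilon)$-rescalings.

**Theorem 4.6 (Price of stability).** Let $\kappa\ge1$ and $\epsilon>0$, and suppose that no cycle is $(\kappa,\epsilon)$-amplifying. Then $D_L(\kappa,\epsilon)$ is finite and attained, and the following hold.

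1. In every $L$-fleet, any minimizer $\phi$ of the potential of a least-distortion rescaling is a $(\kappa,\epsilon)$-NE with $\mathrm{SC}(\phi)\le D_L(\kappa,\epsilon)\,\mathrm{SC}^{\rm opt}$.
2. If $1\le D<D_L(\kappa,\epsilon)$, then some highway $L$-fleet has $(\kappa,\epsilon)$-NEs, and all of them satisfy $\mathrm{SC}(\phi)>D\,\mathrm{SC}^{\rm opt}$.

Minimizers exist for finite menus and, by the continuity argument in [1], for compact policy classes. Formula (6.3) expresses $D_L$ as a longest-path value.

### 4.4 Classwise contact budgets

The error index of [1] is a row sum rather than a largest entry. It corresponds to a larger family of games. Call a fleet *classwise* if the contact constraint is relaxed to
$$\sum_{j\neq i:\,c(j)=b}w_{ij}\le1\qquad\text{for all } i\text{ and } b,$$
and put
$$\bar\alpha_L=\inf_{M\text{ Kolmogorov}}\ \max_a\sum_b|\ell_{ab}-M_{ab}| .$$

**Theorem 4.7.** For classwise fleets, parts 1 and 3 of Theorem 4.3 hold for every nonnegative $L$, with $\bar\alpha_L$ in place of $\alpha_L$. So does part 2, provided that every entry of $L$ exceeds $2\epsilon$.

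A game with matrix $\Lambda$ is a classwise $\Lambda$-fleet with one vehicle per class. The index of [1] is
$$r^\star=\inf_{p>0}\max_i \frac1{p_i}\sum_{j\neq i}|p_i\lambda_{ij}-p_j\lambda_{ji}| .$$
The averaging choice $M_{ij}=(p_i\lambda_{ij}+p_j\lambda_{ji})/(2p_i)$ gives $\bar\alpha_\Lambda\le r^\star/2$. The free choice of $M$ can matter. For two vehicles with $\lambda_{12}=1$ and $\lambda_{21}=0$, we have $r^\star=1$ but $\bar\alpha_\Lambda=0$.

## 5 Examples

**Cyclic right of way.** Let $m\ge3$, $\ell_{a,a-1}=1$ and $\ell_{a,a+1}=\vartheta\in(0,1]$, with indices modulo $m$ and all other off-diagonal entries zero. Then $\alpha_L=(1-\vartheta)/2$ and $\kappa_L=1/\vartheta$.

**A size hierarchy.** Take three sizes. A vehicle puts weight $2$ on larger vehicles and weight $1$ on all others. Symmetrizing without rescaling gives the error $1/2$. The exact threshold solves
$$(2-\epsilon)^2(1-\epsilon)=(1+\epsilon)^2(2+\epsilon),$$
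so $\alpha_L\approx0.155$. Also $\kappa_L=2^{1/3}$. Thus even a transitive priority order can make accurate equilibria intractable.

**Kolmogorov matrices.** Suppose that $L$ has positive entries and $p_a\ell_{ab}=p_b\ell_{ba}$. Taking $M=L$ gives $D_L(1,\epsilon)\le 2\max p/\min p$. Formula (6.3), applied to a path from a class with largest $p_a$ to one with smallest, shows that this value is the limit as $\epsilon\downarrow0$. The efficiency bound of [1] is therefore sharp in this limit for every such matrix.

## 6 Proofs

### Proof of Proposition 4.1

Every rescaling satisfies
$$p_a(\ell_{ab}-\epsilon)_+\le p_b(\kappa\ell_{ba}+\epsilon)\qquad\text{for all }a,b.\tag{6.1}$$
Multiplying these inequalities around a cycle contradicts (4.2).

Conversely, give the arc $a\to b$ the gain $(\ell_{ab}-\epsilon)_+/(\kappa\ell_{ba}+\epsilon)$, and multiply gains along walks. Loops have gain at most one. If no cycle is amplifying, every closed walk therefore has gain at most one. Let $p_b$ be the largest gain of a walk ending at $b$, the empty walk included. Then $1\le p_b<\infty$, and (6.1) holds. Take $\mu_a=1$ and
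$$p_aM_{ab}=\min\{p_a(\kappa\ell_{ab}+\epsilon),\ p_b(\kappa\ell_{ba}+\epsilon)\}>0. \qquad\square$$

### Proof of Proposition 4.2

Write $a=c(i)$, and let primes denote values at $\phi'$. Then
$$J_i-\kappa J_i'-\frac{\Phi-\Phi'}{p_a}=(1-\mu_a)C_i+(\mu_a-\kappa)C_i'+\sum_{j\ne i}w_{ij}\big[(\ell-M)\mathcal K_{ij}+(M-\kappa\ell)\mathcal K_{ij}'\big],$$
where $\ell$ and $M$ are evaluated at $(a,c(j))$.

The first two terms are nonpositive. Each bracket is linear in $(\mathcal K_{ij},\mathcal K_{ij}')\in[0,1]^2$. Its values at the corners are $0$, $\ell-M$, $M-\kappa\ell$ and $(1-\kappa)\ell$, all at most $\alpha$. This proves (4.3).

Each $(\kappa,\epsilon)$-improvement lowers $\Phi$ by more than $(\epsilon-\alpha)\min p$. The length bound follows because $0\le\Phi\le N\max p\,(\kappa\bar C+\max M)$. $\square$

### Networks of groups

Put $R=\max_a\sum_b\ell_{ab}$, which is positive in all uses below. A *network* is a finite set of groups. Each group $G$ has a class $c(G)$, a rational mass $n_G>0$ and two options $\sigma\in\{0,1\}$. Option $\sigma$ uses a route $r_G^\sigma\in\{1,2,3\}$ and carries a toll $\theta_G^\sigma\ge0$. The two routes differ, and we call $(r_G^0,r_G^1)$ the *pair* of $G$.

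Contacts satisfy $W_{GH}=W_{HG}\ge0$, $W_{GG}=0$ and $\sum_HW_{GH}\le n_G$.

A *state* $x$ gives the fraction $x_G$ of each group that uses option 1. Let $y_H(r)$ be the resulting fraction of $H$ on route $r$. Option $\sigma$ costs
$$P_G^\sigma(x)=\theta_G^\sigma+\sum_H\ell_{c(G)c(H)}\frac{W_{GH}}{n_G}\,y_H(r_G^\sigma).$$
The state is *$(\kappa,\epsilon)$-stable* if every option used by a positive fraction of its group satisfies $P_G^\sigma\le\kappa P_G^{1-\sigma}+\epsilon$.

**Lemma 6.1 (Realization).** Consider a network with tolls at most $\Theta$, and let $\kappa\geq1$, $\epsilon\geq0$ and $\eta>0$. Let $Z$ be such that all $Zn_G$ are integers and at least $R/\eta$. There is a highway fleet with $Zn_G$ vehicles in each group $G$ that has the following properties.

- (a) If each vehicle $i\in G$ drives at a constant speed $r_G^{\sigma_i}\nu$, and $x$ is the resulting state, then $|J_i-P_G^{\sigma_i}(x)|\le\eta$.
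- (b) In every $(\kappa,\epsilon)$-NE, rounding the terminal positions gives options $\sigma_i$ whose state $x$ is $(\kappa,\epsilon+(1+\kappa)\eta)$-stable. Moreover $J_i\ge P_G^{\sigma_i}(x)-\eta$.
- (c) The fleet has a $4\eta$-NE.

The speed $\nu$ and the slopes of the terminal costs depend on the network only through $\Theta$.

*Proof.* For $i\in G$ and $j\in H$, put $w_{ij}=W_{GH}/(Zn_Gn_H)$. These weights are symmetric, and the total contact of $i$ with $H$ is $W_{GH}/n_G$.

By dominated convergence, $\int_0^TK(k\nu t)\,dt\to0$ as $\nu\to\infty$, for $k=1,2$. Also $TK(0)=1$, and $K$ is uniformly continuous. We can therefore choose $\nu$, and then $\zeta\in(0,\nu T/4)$, with the following property. Any two paths that stay within $\zeta$ of $t\mapsto r\nu t$ and $t\mapsto r'\nu t$ have
$$|\mathcal K-\mathbf 1_{r=r'}|\le\eta/R .\tag{6.2}$$

Let $Q=\kappa(\Theta+R)+\epsilon$. For $i\in G$, let $A_i$ have endpoints $r_G^0\nu$ and $r_G^1\nu$, and set
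$$g_i(z)=\min_{\sigma}\Big(\theta_G^\sigma+\frac Q\zeta\,|z-r_G^\sigma\nu T|\Big).$$
Then $g_i(r_G^\sigma\nu T)=\theta_G^\sigma$, so (a) follows from (6.2).

Suppose that a path has terminal cost at most $Q$, and let $\sigma$ attain the minimum above. Its terminal cost is at least $\theta_G^\sigma$, and $|x_{i,T}-r_G^\sigma\nu T|\le\zeta$. Since $r_G^\sigma\nu$ is an endpoint of $A_i$, the function $x_{i,t}-r_G^\sigma\nu t$ is monotone. The whole path therefore stays within $\zeta$ of that route.

A constant endpoint policy costs at most $\Theta+R$. In a $(\kappa,\epsilon)$-NE, every terminal cost is thus at most $Q$, and the previous paragraph assigns each vehicle an option $\sigma_i$. By (6.2), $J_i\ge P_G^{\sigma_i}(x)-\eta$, while the constant policy for the other option costs at most $P_G^{1-\sigma_i}(x)+\eta$. This proves (b).

For (c), apply Nash's theorem to the finite game whose players are the groups. This gives a $(1,0)$-stable state. Round each $x_G$ down to a multiple of $1/(Zn_G)$. No new option comes into use and each cost changes by at most $\eta$, so the rounded state is $(1,2\eta)$-stable. Realize it by constant policies.

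A deviation with terminal cost above $Q$ is unprofitable. Any other deviation costs at least $\min_\sigma P_G^\sigma-\eta$, which is at least $J_i-4\eta$. $\square$

Taking expectations in (a) shows that a randomized profile as in Remark 1 also gives a state with the stability stated in (b), with $x_G$ the expected fraction. This justifies that remark.

**Lemma 6.2 (Relay).** Let $H$ be a toll-free group of mass $W+W'$ whose pair is the reverse of the pair of $G$. Suppose that $W_{GH}=W$, and that $H$ puts weight $u$ on the class of $G$. Suppose that its other contacts total at most $W'$ and are with a class on which it puts weight $d$. If
$$(u-\epsilon)W>(\kappa d+\epsilon)W',$$
then in every $(\kappa,\epsilon)$-stable state, $x_G\in\{0,1\}$ implies $x_H=x_G$.

*Proof.* If all of $G$ uses option $\sigma$, it occupies the route of option $1-\sigma$ of $H$. Hence $n_HP_H^{1-\sigma}\ge uW$ and $n_HP_H^\sigma\le dW'$. The hypothesis gives $P_H^{1-\sigma}>\kappa P_H^\sigma+\epsilon$. $\square$

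For an amplifying cycle, choose positive rationals $\gamma_t$, periodic in $t$, with
$$\gamma_t<\frac{u_t-\epsilon}{\kappa d_t+\epsilon},\qquad \gamma_1\cdots\gamma_q>1 .$$
An *amplifier* attached to a group $H_0$ of class $a_0$ is a chain of toll-free groups $H_1,\dots,H_s$ with alternating pairs. Group $H_t$ has class $a_t$, contact $W_t$ with $H_{t-1}$, and mass $W_t+W_{t+1}$, where $W_{t+1}=\gamma_tW_t$.

By Lemma 6.2, a unanimous choice of $H_0$ propagates to $H_s$. This remains true if $H_s$ has further contacts, of total at most $W_{s+1}$, with groups of class $a_1$. That capacity grows geometrically with $s$.

### The circuit construction

An instance of Pure-Circuit consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. A solution assigns to each node a value in $\{0,1,\bot\}$, subject to two rules.

- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
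- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [17, Theorem 2.1].

We may assume that each node is an input of at most one gate. Otherwise, distribute it through a binary tree of PURIFY gates. Such a tree copies the values $0$ and $1$, so solutions of the new instance restrict to solutions of the old one.

**Lemma 6.3.** Let $\epsilon>0$, and let a $(\kappa,\epsilon)$-amplifying cycle be numbered so that $u_1=\max_tu_t$. Suppose that $\kappa=1$ or $u_1>2(\kappa+1)\epsilon$. Then Pure-Circuit reduces in polynomial time to finding a $(\kappa,\epsilon)$-stable state of a network. The network has bounded degree and linearly many groups. Its masses, contacts and tolls come from a fixed finite set.

*Proof.* By (4.2), every $u_t$ exceeds $\epsilon$. Also $u_t-\epsilon>\kappa d_t+\epsilon$ for some $t$, so $u_1>2\epsilon$.

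*Step 1: sensors.* A sensor is a group of class $a_t$ and mass $n$ that reads an input of class $a_{t-1}$. It has contact $(1-\delta)n$ with one input group, or half of that with each of two. Its other contacts total at most $\delta n$.

Let the input use the routes $(r,r')$, and let $r''$ be the third route. Let $x$ be the fraction of the input on $r'$, averaged if there are two input groups. We use three kinds of sensor. The costs below are accurate to within $\delta R$.

| Sensor | Pair | Tolls | $P^0$ | $P^1$ |
|---|---|---|---|---|
| repeater (any $t$) | $(r',r)$ | $(0,0)$ | $u_tx$ | $u_t(1-x)$ |
| switch ($t=1$) | $(r',r'')$ | $(0,\theta)$ | $u_1x$ | $\theta$ |
| biased repeater ($t=1$) | $(r',r)$ | $(u_1/2,0)$ | $u_1(x+\frac12)$ | $u_1(1-x)$ |

Choose $\theta>\epsilon$ with $\kappa\theta+\epsilon<u_1$. If $\kappa>1$, require $\kappa\theta+\epsilon<u_1/2$. The hypotheses allow this.

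Say that option $\sigma$ is *forced* if $P^{1-\sigma}>\kappa P^\sigma+\epsilon$. For repeaters and switches, $x\in\{0,1\}$ forces option $x$.

Define a *low threshold* to be a biased repeater if $\kappa=1$, and a switch if $\kappa>1$. In both cases $x=0$ forces option 0, and $x\ge1/2$ forces option 1.

Exchanging the labels 0 and 1 in both the input and the sensor gives mirror images. The mirrored switch has pair $(r'',r)$ and still copies unanimous inputs. The mirrored low threshold is called a *high threshold*. For it, $x=1$ forces option 1, and $x\le1/2$ forces option 0.

All these inequalities hold with a uniform positive margin. Fix a rational $\delta>0$ so small that they hold for the true costs. The margin also lets us take the tolls rational.

*Step 2: wires.* For each circuit node, build a chain of $4q$ sensors. The one in position $t$ has class $a_t$ and mass $\delta^{t-1}$. Position 1 is a threshold, to be specified in Step 3. Every later position reads its predecessor. Each of the positions $q+1$, $2q+1$ and $3q+1$ is a repeater, a switch or a mirrored switch. All remaining positions are repeaters.

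Attach an amplifier to position $4q$, with $W_1=\delta^{4q}$. Take its length $s$ to be a multiple of $q$ with $W_{s+1}\ge2$. Its last group is the *terminal* of the node and has class $a_0$. If position 1 is unanimous, the terminal is unanimous on the same option.

We can give the terminal any pair we wish. Compared with a repeater, a switch or its mirror replaces a chosen entry of the pair by the unused route. Later reversals only exchange which entry was replaced. Under single replacements the six pairs form the cycle
$$(1,2),\ (1,3),\ (2,3),\ (2,1),\ (3,1),\ (3,2),$$
so three optional replacements suffice.

Give the terminal the pair $(1,2)$ if the node is a PURIFY output, and $(2,1)$ if it is a NOR output. The *value* of a node is $0$ if its whole terminal is on route 1, is $1$ if the whole terminal is on route 2, and is $\bot$ otherwise.

*Step 3: gates.* The thresholds read terminals with $(r,r')=(1,2)$. Each terminal is read by at most two thresholds of mass 1, which is within the capacity of its amplifier.

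For a NOR gate, the output wire starts with a low threshold that reads both input terminals. If both inputs are $0$, then $x=0$ and option 0 is forced. The terminal is then on route 2, so the output is $1$. If some input is $1$, then $x\ge1/2$ and option 1 is forced, so the output is $0$.

For a PURIFY gate, one output wire starts with a low threshold and the other with a high threshold. Both read the input terminal. If $x\ge1/2$, the first output is $1$. If $x\le1/2$, the second is $0$. If $x\in\{0,1\}$, both equal $x$.

Every stable state therefore gives a solution. The constants $\delta$, $\theta$ and $s$ do not depend on the circuit. $\square$

### Games without approximate equilibria

**Lemma 6.4.** Fix weights $\lambda_{ij}\geq0$ and $\eta>0$. Consider a directed graph on a nonempty set $V$ of vehicles, with no loops or opposite arcs, and numbers $h_{ij}\in[0,1]$ on its arcs. There is a game with these weights, satisfying Assumption 1 and with finite policy classes, that has the following property. At every profile $\phi$, some $i\in V$ has a deviation to a profile $\phi'$ such that
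$$J_i(\phi)\ge\sum_{j:\,i\to j}\lambda_{ij}h_{ij}-\eta,\qquad J_i(\phi')\le\sum_{j:\,j\to i}\lambda_{ij}h_{ji}+\eta .$$

*Proof.* Mark one arc on each simple directed cycle. A *label* of a vehicle assigns one bit to each such cycle through it. A vehicle on no cycle has only the empty label.

Each cycle requires the bits at the two ends of its marked arc to differ, and the bits at the ends of each of its other arcs to agree. An arc is *violated* if it fails the requirement of some cycle containing it.

By parity, every cycle contains a violated arc. The unviolated arcs thus form an acyclic graph on $V$, which has a sink $i$. All arcs leaving $i$ are violated. Each cycle through $i$ leaves it by exactly one arc, so $i$ can change its label to repair all its outgoing arcs at once.

To realize this, number the pairs (vehicle, label) by $k=1,2,\dots$, and assign the position $2^k$ to pair $k$. The distances between these positions are distinct integers. Let $K$ be even and linear between consecutive integers. Set it equal to $h_{ij}/T$ at each distance that corresponds to a violated arc $i\to j$, and to $0$ at all other nonnegative integers.

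Use velocity control from the origin, with zero private costs. Let the policy for pair $k$ be $2^k\psi(t)$, where $\psi$ is continuous, has integral one, and is supported in $[0,\tau T]$. Each $\mathcal K_{ij}$ is then within $\tau$ of the number on the arc joining $i$ and $j$ if that arc is violated. Otherwise it is at most $\tau$. Take $\tau$ small. $\square$

### Proofs of Theorems 4.3 and 4.4

*Convergence.* If $\epsilon>\alpha_L$, there is a $(1,\alpha)$-rescaling with $\alpha<\epsilon$. If $\kappa\ge\kappa_L$, no cycle is $(\kappa,\epsilon/2)$-amplifying, so there is a $(\kappa,\epsilon/2)$-rescaling. Proposition 4.2 applies in both cases.

*Hardness.* If $0<\epsilon<\alpha_L$, Proposition 4.1 gives a $(1,\epsilon)$-amplifying cycle. If $\kappa<\kappa_L$, some cycle has $\prod_t u_t>\kappa^q\prod_t d_t$. For all small $\epsilon$, that cycle is $(\kappa,\epsilon)$-amplifying and has $\max_t u_t>2(\kappa+1)\epsilon$.

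In both cases the hypotheses of Lemma 6.3 still hold for some $\epsilon'>\epsilon$. Build the network for $\epsilon'$. Realize it by Lemma 6.1, with $(1+\kappa)\eta\le\epsilon'-\epsilon$ and $4\eta\le\eta_0$. The masses come from a fixed finite set, so $Z$ is a constant and the fleet has linear size. It has an $\eta_0$-NE, and each of its $(\kappa,\epsilon)$-NEs yields a solution of the circuit.

*Nonexistence.* Take the same cycle, and decrease $\gamma_1$ until $\gamma_1\cdots\gamma_q=1$. After scaling, this gives a periodic sequence of positive integers $W_t$ with
$$u_tW_t>\kappa d_tW_{t+1}+\epsilon n_t,\qquad n_t=W_t+W_{t+1}.$$
Take $n_t$ vehicles of class $a_t$. For $i$ of class $a_t$ and $j$ of class $a_{t-1}$, put $w_{ij}=W_t/(n_tn_{t-1})$ and draw an arc $i\to j$ with $h_{ij}=1$. Each vehicle has total contact one. Since $q\ge3$, there are no opposite arcs.

By Lemma 6.4, at every profile a vehicle of some class $a_t$ can lower its cost from at least $u_tW_t/n_t-\eta$ to at most $d_tW_{t+1}/n_t+\eta$. For small $\eta$ this is a $(\kappa,\epsilon)$-improvement. $\square$

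### Proof of Corollary 4.5

The game is an $N\Lambda$-fleet with $w_{ij}=1/N$, and $\kappa_{N\Lambda}=\kappa_\Lambda$. Sufficiency therefore follows from Theorem 4.4.

Suppose that $\kappa<\kappa_\Lambda$. The preceding proof gives a cycle of vehicles and periodic numbers $W_t>0$ with $u_tW_t>\kappa d_tW_{t+1}$. Scale these numbers into $(0,1]$. Apply Lemma 6.4 to the arcs $a_t\to a_{t-1}$, with $h_{a_ta_{t-1}}=W_t$. For small $\eta$ and $\epsilon$, there is no $(\kappa,\epsilon)$-NE. $\square$

### Proof of Theorem 4.6

*A path formula.* Form a graph with one node for each class $a$ and two kinds of *cost node*. The private node $\hat a$ has price $\pi_{\hat a}=1$. The pair node $\{a,b\}$, where $a=b$ is allowed, has price $\pi_{\{a,b\}}=\ell_{ab}+\ell_{ba}$. The arcs and their gains are
$$\hat a\xrightarrow{\ 1\ }a,\qquad a\xrightarrow{\ 1/\kappa\ }\hat a,\qquad \{a,b\}\xrightarrow{\ (\ell_{ab}-\epsilon)_+\ }a,\qquad a\xrightarrow{\ 1/(\kappa\ell_{ab}+\epsilon)\ }\{a,b\}.$$

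Put $z_a=p_a$, $z_{\hat a}=p_a\mu_a$ and $z_{\{a,b\}}=p_aM_{ab}$. Rescalings then correspond exactly to nonnegative vectors $z$ that are positive on the classes and satisfy $z_X\ge\text{gain}\cdot z_Y$ on every arc $X\to Y$. Proposition 4.1 gives a strictly positive solution, so closed walks have gain at most one. We claim that
$$D_L(\kappa,\epsilon)=\max\ \frac{\pi_Y}{\pi_X}\,\mathrm{gain}(X\rightsquigarrow Y).\tag{6.3}$$
The maximum is over simple paths, possibly empty, between cost nodes of positive price.

The numbers (4.4) are the ratios $z_X/\pi_X$. Multiplying the constraints along a path shows that every distortion is at least the right side of (6.3).

Conversely, let $z_X$ be the largest value of $\pi_Y\,\mathrm{gain}(X\rightsquigarrow Y)$ over walks from $X$ to cost nodes $Y$. This vector satisfies all the constraints. It has $z_a\ge1/\kappa$ on classes and $z_X\ge\pi_X$ on cost nodes. Its distortion is thus at most the largest ratio $z_X/\pi_X$ with $\pi_X>0$, which is the right side of (6.3). This proves the formula, finiteness and attainment.

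*Part 1.* Let $\omega_-$ and $\omega_+$ be the smallest and largest numbers in (4.4). Comparing coefficients gives $\omega_-\mathrm{SC}\le\Phi\le\omega_+\mathrm{SC}$. The claim follows from minimality and Proposition 4.2.

*Part 2.* Since $D_L>1$, a maximizing path has the form $X_1,a_1,X_2,\dots,a_s,X_{s+1}$, with $s\ge1$ and positive gains. Since it is simple, $X_t=\{a_{t-1},a_t\}$ for $1<t\le s$.

Choose positive rationals $W_t$ such that each ratio $W_{t+1}/W_t$ is slightly below the gain of $X_t\to a_t\to X_{t+1}$. We can arrange that
$$\pi_{X_{s+1}}W_{s+1}>D\,\pi_{X_1}W_1 .$$
Build a chain of groups $H_1,\dots,H_s$ with classes $a_t$ and alternating pairs, and with contact $W_t$ between $H_{t-1}$ and $H_t$. Neighbors conflict exactly when their options differ. Complete the two ends as follows.

- If $X_1=\{a_0,a_1\}$, extend the chain by a group $H_0$ of class $a_0$, held on option 1 by a large toll on option 0. If $X_1=\hat a_1$, charge $H_1$ the toll $W_1/n_{H_1}$ on option 0.
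- If $X_{s+1}=\{a_s,a_{s+1}\}$, extend the chain by a group $H_{s+1}$ of class $a_{s+1}$, held on option 0 by a large toll on option 1. If $X_{s+1}=\hat a_s$, charge $H_s$ the toll $W_{s+1}/n_{H_s}$ on option 1.

The mass of each group is the sum of its contacts. It is positive because $X_1\ne X_{s+1}$.

In the proof of Lemma 6.2, a toll $W/n$ acts as a contact of size $W$ and weight 1 that contributes no mass. This matches the gains $1$ and $1/\kappa$ of the private arcs. By induction along the chain, every stable state has $H_1,\dots,H_s$ on option 1. The inequalities are strict, so this persists for a slightly larger tolerance.

That state has total cost $\pi_{X_{s+1}}W_{s+1}$. Moving $H_1,\dots,H_s$ to option 0 gives total cost $\pi_{X_1}W_1$. For small $\eta$, Lemma 6.1(a) and (b) transfer the strict comparison to a highway fleet. By Lemma 6.1(c), that fleet has a $(\kappa,\epsilon)$-NE. $\square$

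### Proof of Theorem 4.7

For $\kappa=1$, the error term in the proof of Proposition 4.2 is now at most $\sum_b|\ell_{ab}-M_{ab}|$. The potential is still $O((1+\bar C)N)$. This proves part 1.

*A dual certificate.* Let $0<\epsilon<\bar\alpha_L$. Let $\mathcal U$ be the set of matrices whose rows have the form $p_a(L_a-E_a)$, with $p_a>0$ and $\|E_a\|_1<\bar\alpha_L$. This set is open and convex. It contains no symmetric matrix, since otherwise $(L-E)_+$ would be a Kolmogorov matrix at distance less than $\bar\alpha_L$.

Separating $\mathcal U$ from the subspace of symmetric matrices gives a nonzero antisymmetric $k$ with $\langle k,U\rangle\ge0$ on $\mathcal U$. Let $p_b\to0$ for $b\ne a$, and optimize over $E_a$. We obtain
$$\sum_b\ell_{ab}k_{ab}\ge\bar\alpha_L\max_b|k_{ab}| .$$
Let $S$ index the nonzero rows of $k$. After a small antisymmetric perturbation on $S\times S$ and a scaling, $k$ is integral and
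$$\sum_b\ell_{ab}k_{ab}>\epsilon n_a,\qquad n_a=\max_b|k_{ab}|>0,\qquad a\in S.\tag{6.4}$$

*Nonexistence.* Take $n_a$ vehicles of each class $a\in S$. For $i$ of class $a$ and $j$ of class $b$, put $w_{ij}=|k_{ab}|/(n_an_b)$. If $k_{ab}>0$, draw the arc $i\to j$ with $h_{ij}=1$. The classwise budgets hold. For small $\eta$, Lemma 6.4 and (6.4) show that there is no $\epsilon$-NE.

*Hardness.* Fix $o\in S$. Repeat the proof of Lemma 6.3 with $\kappa=1$, $q=1$, all four sensors of each wire in class $o$, and $u_1=\ell_{oo}>2\epsilon$. Only the amplifier changes.

It now consists of toll-free groups $(a,t)$, for $a\in S$ and $0\le t\le s$, with pairs alternating in $t$. Layer 0 consists of repeaters that read the last sensor, each with $\delta/m$ times its mass. For small $\delta$ they copy it, because $\ell_{ao}>\epsilon$.

For $t\ge1$, group $(a,t)$ has mass $\tau\gamma^tn_a$. It has contact $\tau\gamma^{t-1}k_{ab}$ with $(b,t-1)$ whenever $k_{ab}>0$. Here $\tau>0$ is a rational small enough that layer 0 obeys the contact bound for sensors. By (6.4), we can choose a rational $\gamma>1$ with
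$$\gamma^{-1}\sum_b\ell_{ab}(k_{ab})_+-\sum_b\ell_{ab}(-k_{ab})_+>\epsilon n_a\qquad(a\in S).$$

For $t\geq1$, group $(a,t)$ meets each class in at most one adjacent layer, so the classwise budgets hold. As in Lemma 6.2, the last inequality propagates unanimity from each layer to the next.

Take $(o,s)$ as the terminal. Since $k_{oo}=0$, its only contacts with class $o$ are its readers, and these total at most 2. For large $s$ they fit within both its budget and the margin in the last inequality.

All inequalities persist for a slightly larger tolerance. Lemma 6.1 applies unchanged, because its estimates use only that each vehicle's interaction weights sum to at most $R$. $\square$

## 7 Conclusions and Future Work

For deterministic policies and one unit of contact per vehicle, a single cycle inequality determines which accuracies can be guaranteed for a given class matrix. Where it holds, rescaled potentials give equilibria and the best possible efficiency bound. Below the absolute and relative thresholds, equilibria may fail to exist, and they are PPAD-hard to find even when they do.

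Several questions remain open. We do not determine the threshold for randomized policies under expected regret, or the complexity at exactly $\epsilon=\alpha_L$. The hardness part of Theorem 4.7 needs a lower bound on the entries of $L$. Finally, our lower bounds for absolute error use many vehicles per class and designed contact weights, so a particular fleet may admit a smaller error.
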